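# Sharp Diffusion Approximation of a Stochastic ADMM Method with Vanishing Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic proximal linearized ADMM (SPLA) replaces a weakly convex regularizer by its Moreau envelope and is modeled by a stochastic differential equation (SDE). We determine how the accuracy of this model depends jointly on the penalty parameter $\rho$ and the smoothing parameter $\mu\ge0$. On a finite time interval, the worst-case Wasserstein error is $\rho^{-1}(\mu+\rho^{-1})^{-1/2}$, up to a factor $\log(2+\rho\mu)$. No model that sees the gradient noise only through its covariance can beat this lower bound. In particular, the SDE resolves the fluctuations of SPLA uniformly over regularizers if and only if $\rho\mu\to\infty$. For sums of ridge, polyhedral and smooth functions, including $\ell_1$, anisotropic total variation, MCP and SCAD, no smoothing is needed: the pathwise error is $O(\rho^{-1}\log\rho)$ uniformly in $\mu$, and this rate is optimal. Without smoothing, first-order accuracy can fail even for a fixed convex problem with Gaussian noise. We give a semialgebraic example of weak order exactly $1/2$, and show that the Wasserstein order for an overlapping group lasso in $\mathbb R^n$ is at most $1/2+2^{-n}$.

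## 1 Introduction

This paper concerns the composite problem

$$\min_{x\in\mathbb R^n}H(x):=f(x)+h(Ax),\tag{1}$$

where $f$ is smooth and is accessed through stochastic gradients, $A\in\mathbb R^{m\times n}$, and $h$ is Lipschitz continuous and weakly convex. Guo, Wang and Xiao [9] replace $h$ by its Moreau envelope $h_\mu$, apply a stochastic proximal linearized ADMM (SPLA) with penalty parameter $\rho$, and study the method through an SDE. The two are linked by a weak approximation of order $1/\rho$ [9, Proposition 1], stated for fixed $\mu$ and for $h_\mu$ with three weak derivatives.

Returning to (1) requires $\mu\to0$ as well as $\rho\to\infty$. This raises the question: *how small may $\mu$ be, compared with $1/\rho$, before the SDE stops describing the algorithm?* The benchmark is $\rho^{-1/2}$. Both processes stay within that distance of the deterministic gradient flow, so the SDE describes the fluctuations of SPLA only if its error is $o(\rho^{-1/2})$.

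For smooth problems, diffusion approximation is well understood. Li, Tai and E [16] established weak approximations of stochastic gradient descent, and strong approximations are studied in [8, 12]. Zhou et al. [22] and Li [15] proved weak order one for a family of stochastic ADMM schemes. The theorem in [15] requires five derivatives of the regularizer, although the experiments there show first order for $\ell_1$ as well. The envelopes of $\ell_1$, of the minimax concave penalty (MCP) and of the smoothly clipped absolute deviation (SCAD) have discontinuous second derivatives. They therefore fall outside the hypotheses of [9, 15], even for fixed $\mu$. For nonsmooth objectives, the limits in [5, 17] are deterministic differential inclusions. The steady-state fluctuation theory in [21] allows a nondifferentiable drift, but requires it to be Lipschitz.

Our upper bounds use ideas from two other areas. Kurtz [14] obtained diffusion approximations of Markov chains from the Komlós–Major–Tusnády coupling [13]. For reflected SDEs, Słomiński [18] proved that the projected Euler scheme with Gaussian increments has strong order $1/4$ in convex domains and $1/2$ in polyhedra, up to logarithms. The polyhedral case reflects the Lipschitz property of the Skorokhod map, due to Dupuis and Ishii [6]. A square-root dependence on the smoothness constant is also known for the bias of Langevin Monte Carlo with a convex potential and isotropic Gaussian noise [7]. To our knowledge, the joint dependence on $\rho$ and $\mu$ has not been studied for ADMM, and the lower bounds below are new.

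**Contributions.** Put $\nu:=\mu+1/\rho$.

- For every Lipschitz weakly convex $h$ and every $A$, the path of SPLA is within Wasserstein distance $C\log(2+\rho\mu)/(\rho\sqrt\nu)$ of the SDE (Theorem 1).
- For sums of ridge, polyhedral and smooth functions, the distance is at most $C\log\rho/\rho$, uniformly down to $\mu=0$ (Theorem 2).
- There are convex regularizers for which two oracles with the same covariance produce laws at distance $c/(\rho\sqrt\nu)$ from each other (Theorem 3). Hence Theorem 1 is sharp up to its logarithm, and changing the coefficients of the SDE cannot help.
- For $\mu=0$ and Gaussian noise, a fixed semialgebraic regularizer has weak order exactly $1/2$ (Theorem 4). An overlapping group lasso has Wasserstein order at most $1/2+2^{-n}$ (Theorem 5).

None of our proofs uses the convergence results of [9].

**Organization.** Section 2 collects the tools and assumptions. Section 3 recalls SPLA and its SDE and constructs a coupling. Sections 4 and 5 prove the upper bounds, and Section 6 proves the lower bounds. Two auxiliary facts are proved in Appendix A.

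## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $a_\pm:=\max\{\pm a,0\}$, and $P_S$ for the orthogonal projection onto a subspace $S$. The Fréchet subdifferential is denoted by $\partial$. The $p$-Wasserstein distance between the laws of two random vectors is denoted by $W_p$.

### 2.1 Moreau Envelope and Weak Convexity

Let $h$ be $L_h$-Lipschitz and $\varrho$-weakly convex, meaning that $h+\frac\varrho2\|\cdot\|^2$ is convex, with $\varrho>0$. Set $h_0:=h$ and

$$h_\mu(a):=\min_z\Big\{h(z)+\frac1{2\mu}\|z-a\|^2\Big\},\qquad 0<\mu<1/\varrho .$$

We use the following standard facts; see, e.g., [10]. The function $h_\mu$ is $L_h$-Lipschitz and continuously differentiable, with $\nabla h_\mu(a)\in\partial h(a-\mu\nabla h_\mu(a))$. Also, $(h_\mu)_{\mu'}=h_{\mu+\mu'}$. For $0<\mu\le1/(2\varrho)$, both $h_\mu+\varrho\|\cdot\|^2$ and $\frac1{2\mu}\|\cdot\|^2-h_\mu$ are convex. Hence, for any $a,a'$, there is a symmetric matrix $M$ with

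$$\nabla h_\mu(a)-\nabla h_\mu(a')=M(a-a'),\qquad -2\varrho I\preceq M\preceq\mu^{-1}I.\tag{2}$$

Conversely, a convex $L$-Lipschitz function $G$ with $\nu^{-1}$-Lipschitz gradient equals $h_\nu$ for the convex $L$-Lipschitz function $h=(G^*-\frac\nu2\|\cdot\|^2)^*$.

### 2.2 Strong Gaussian Approximation

The following is a consequence of the exponential moment bound in Zaitsev's multidimensional version of the Komlós–Major–Tusnády theorem [20].

**Proposition 1** *Let $\zeta_1,\dots,\zeta_B$ be independent centered vectors in $\mathbb R^d$, not necessarily identically distributed. Suppose that they have identity covariance and $\mathbb Ee^{\|\zeta_j\|/K}\le2$. Then they can be coupled with independent standard Gaussian vectors $\gamma_1,\dots,\gamma_B$ so that*

$$\mathbb E\max_{k\le B}\Big\|\sum_{j\le k}(\zeta_j-\gamma_j)\Big\|^2\le C(d,K)\log^2(1+B).$$

### 2.3 Assumption

**Assumption 1** *The gradient of $f$ is $L_f$-Lipschitz, and $h$ is $\varrho$-weakly convex and $L_h$-Lipschitz.*

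**Assumption 2** *The oracle returns $\nabla f(x)+\xi(x,\omega)$, where the samples $\omega$ are i.i.d. in a standard Borel space and $\xi(x,\omega)=\sigma(x)\zeta(x,\omega)$. The map $\sigma:\mathbb R^n\to\mathbb R^{n\times d}$ is bounded and Lipschitz. For some $K$ and all $x,x'$,*

$$\mathbb E\zeta(x,\omega)=0,\qquad \mathbb E[\zeta(x,\omega)\zeta(x,\omega)^T]=I_d,\qquad \mathbb Ee^{\|\zeta(x,\omega)\|/K}\le2,$$

$$\mathbb E\|\xi(x,\omega)-\xi(x',\omega)\|^2\le K^2\|x-x'\|^2.$$

**Remark 1** *Surjectivity of $A$ is not required. Assumption 2 adds tail and continuity conditions on the oracle to the conditions on $\sigma$ in [9]. The covariance may be degenerate. For example, consider uniform sampling from $f=\frac1J\sum_{i=1}^Jf_i$, where each $\nabla f_i-\nabla f$ is bounded and Lipschitz. This is covered with $d=J-1$, by taking $\zeta$ to be the standardized indicator vector of the sampled index.*

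Fix $T>0$, $\lambda>\|A\|_{\rm F}^2$ and initial vectors $x^0,u^0$. The parameters range over $0\le\mu\le1/(2\varrho)$ and $\rho\ge\max\{2,4\varrho,1/(\lambda T)\}$. We put

$$s:=\frac1{\lambda\rho},\qquad\nu:=\mu+\frac1\rho,\qquad t_k:=ks,\qquad N:=\lfloor T/s\rfloor .$$

The positive constants $c,C$, and those implied by $O(\cdot)$, never depend on $\rho$ or $\mu$. In Sections 2–4 they depend on $h$ only through $\varrho$ and $L_h$.

**Lemma 1** *Let $\mu>0$, $a-a'=v+\delta$ and $\Delta:=\nabla h_\mu(a)-\nabla h_\mu(a')$. Then*

$$-\langle\Delta,v\rangle\le2\varrho\|v+\delta\|^2+2L_h\|\delta\|,\tag{3}$$

$$-\langle\Delta,v\rangle\le C\|v\|^2+C(\|\delta\|^2+s^2)/\nu.\tag{4}$$

*Proof.* Inequality (3) follows from (2) and $\|\Delta\|\le2L_h$. If $\mu\le1/\rho$, then $\nu\le2\lambda s$, and (4) follows from (3) and $2\|\delta\|\le(\|\delta\|^2+\nu^2)/\nu$.

If $\mu>1/\rho$, then $\mu>\nu/2$, and $M':=M+2\varrho I$ satisfies $0\preceq M'\preceq2\mu^{-1}I$. Completing the square gives

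$$-\langle M'(v+\delta),v\rangle\le\tfrac14\langle M'\delta,\delta\rangle\le\|\delta\|^2/\nu .$$

Adding $2\varrho\langle v+\delta,v\rangle$ proves (4). □

## 3 SPLA and Continuous-Time System

With proximal parameter $\tau=\lambda\rho$, the method of [9] reads as follows. We start from $z^0=Ax^0$, since otherwise the first step can have length of order one.

**Algorithm 1 (SPLA).** For $k=0,1,\dots$, put $\xi^k:=\xi(x^k,\omega_k)$ and

$$x^{k+1}=x^k-s\big(\nabla f(x^k)+\xi^k+A^T(u^k+\rho(Ax^k-z^k))\big),\tag{5a}$$

$$z^{k+1}=\arg\min_z\Big\{h_\mu(z)+\langle u^k,Ax^{k+1}-z\rangle+\frac\rho2\|Ax^{k+1}-z\|^2\Big\},\tag{5b}$$

$$u^{k+1}=u^k+Ax^{k+1}-z^{k+1}.\tag{5c}$$

Let $H_\mu:=f+h_\mu\circ A$. After time is rescaled by the constant $\lambda$, the model [9, (9)] is

$$d\mathbf x(t)=-\nabla H_\mu(\mathbf x(t))\,dt+\sqrt s\,\sigma(\mathbf x(t))\,dW(t),\qquad\mathbf x(0)=x^0,\tag{6}$$

and $x^k$ corresponds to $\mathbf x(t_k)$. For $\mu=0$ we read (6) as a stochastic differential inclusion with drift in $-\partial H$, which has a unique strong solution [3]. We measure the error by

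$$\mathcal W(\rho,\mu):=\inf\Big(\mathbb E\max_{k\le N}\|x^k-\mathbf x(t_k)\|^2\Big)^{1/2},$$

where the infimum is over all couplings of the two processes.

For $k\ge1$ put $q^k:=u^{k-1}+\rho(Ax^k-z^k)$. Optimality in (5b) gives

$$q^k=\nabla h_\nu(Ax^k+u^{k-1}/\rho)\in\partial h_\mu(z^k).\tag{7}$$

Choose any $q^0\in\partial h_\mu(z^0)$, and define

$$\tilde x^k:=x^0-s\sum_{j<k}\big(\nabla f(x^j)+A^Tq^j+\xi^j\big).$$

**Lemma 2** *For all $k$, we have $\|u^k\|\le C$ and $\|Ax^k-z^k\|+\|x^k-\tilde x^k\|\le Cs$.*

*Proof.* Since $\|q^k\|\le L_h$ and $u^k=(1-1/\rho)u^{k-1}+q^k/\rho$, the sequence $u^k$ is bounded. Hence $Ax^k-z^k=(q^k-u^{k-1})/\rho=O(s)$. For $k\ge1$,

$$u^k+\rho(Ax^k-z^k)=q^k+u^k-u^{k-1}.$$

Summing (5a) therefore gives $x^k-\tilde x^k=-sA^T(u^{k-1}-q^0)$. □

It suffices to prove upper bounds on $\mathcal W$ for $\mu>0$. Indeed, fix $\rho$ and let $\mu\downarrow0$. The iterates converge in $L^2$, by induction from (7) and Assumption 2. The solutions of (6) converge in $L^2$, uniformly on $[0,T]$. This follows from Itô's formula, Gronwall's lemma and

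$$\langle\nabla h_\mu(a)-y,a-a'\rangle\ge-2\varrho\|a-a'\|^2-C\mu\qquad\text{for }y\in\partial h(a').$$

Accordingly, we take $\mu>0$ in the proofs of the upper bounds.

Let $\phi$ solve $\dot\phi=-\nabla H_\mu(\phi)$ with $\phi(0)=x^0$. Since $\|\nabla H_\mu(x)\|\le C(1+\|x\|)$, we have $\|\dot\phi\|\le C$ on $[0,T]$.

**Lemma 3** *For $k\le N$ and $t\le T$, we have $\mathbb E\|x^k-\phi(t_k)\|^2\le Cs$ and $\mathbb E\|\mathbf x(t)-\phi(t)\|^2\le Cs$.*

*Proof.* The vectors $a_k:=\tilde x^k-\phi(t_k)$ satisfy $a_{k+1}=a_k-\int_{t_k}^{t_{k+1}}b(t)\,dt-s\xi^k$, where

$$b(t):=\nabla f(x^k)-\nabla f(\phi(t))+A^T\big(\nabla h_\mu(z^k)-\nabla h_\mu(A\phi(t))\big).$$

Lemma 2 gives $\|b(t)\|\le C(1+\|a_k\|)$ and $z^k-A\phi(t)=Aa_k+O(s)$. By (3), $-\langle b(t),a_k\rangle\le C\|a_k\|^2+Cs$. Since $\xi^k$ is conditionally centered,

$$\mathbb E\|a_{k+1}\|^2\le(1+Cs)\mathbb E\|a_k\|^2+Cs^2,$$

which proves the first bound. For the second, Itô's formula and (2) give $\frac d{dt}\mathbb E\|\mathbf x-\phi\|^2\le C\,\mathbb E\|\mathbf x-\phi\|^2+Cs$. □

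Lemma 3 allows us to freeze the noise along $\phi$. Put

$$\sigma_j:=\sigma(\phi(t_j)),\qquad\zeta_j:=\zeta(\phi(t_j),\omega_j),\qquad\gamma_j:=-\frac{W(t_{j+1})-W(t_j)}{\sqrt s}.$$

For $t\in[t_k,t_{k+1})$, let $\hat x(t):=x^k$, $\hat z(t):=z^k$ and $D(t):=-s\sum_{j<k}\sigma_j(\zeta_j-\gamma_j)$. Define $e$ and $R$ on $[0,t_N]$ by $e(0)=0$ and

$$\dot e=-\big(\nabla f(\hat x)-\nabla f(\mathbf x)\big)-A^T\big(\nabla h_\mu(\hat z)-\nabla h_\mu(A\mathbf x)\big),\qquad\hat x-\mathbf x=e+D+R.\tag{8}$$

**Lemma 4** *(i) Under any coupling of $(\omega_j)$ and $W$,*

$$\sup_t\mathbb E\|R(t)\|^2+\mathbb E\max_k\|R(t_k)\|^2\le Cs^2,\qquad\mathbb E\sup_t\|R(t)\|^2\le Cs^2\log\rho.$$

*(ii) Given an integer $B\ge1$, split $[0,t_N]$ into blocks at the times $T_i:=\min\{iBs,t_N\}$. There is a coupling under which the samples and Brownian increments of different blocks are independent, and*

$$\Gamma_i:=\sup_{T_i\le t\le T_{i+1}}\|D(t)-D(T_i)\|\quad\text{satisfies}\quad\mathbb E\Gamma_i^2\le Cs^2\log^2(1+B).$$

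*Proof.* (i) For $t\in[t_k,t_{k+1})$, the vector $R(t)$ equals

$$(x^k-\tilde x^k)-s\sum_{j<k}(\xi^j-\sigma_j\zeta_j)-\sqrt s\int_0^t\big(\sigma(\mathbf x(t'))-\sigma_{\lfloor t'/s\rfloor}\big)dW(t')-\sqrt s\,\sigma_k\big(W(t)-W(t_k)\big).$$

The first term is $O(s)$. The next two are martingales, each in its own filtration. By Lemma 3, Assumption 2 and Doob's inequality, their suprema have second moments $O(s^2)$. The last term vanishes on the grid and has second moment $O(s^2)$ at each time. Gaussian tails bound the second moment of its supremum over the $N$ intervals by $Cs^2\log\rho$.

(ii) The $\zeta_j$ are independent because $\phi$ is deterministic. Apply Proposition 1 independently in each block. Then sample each $\omega_j$ conditionally on $\zeta_j$, and fill in $W$ with Brownian bridges. Since $\sum_j\|\sigma_{j+1}-\sigma_j\|\le C$, summation by parts gives the bound on $\Gamma_i$. □

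## 4 Approximation Error for General Regularizers

Applying Gronwall's lemma directly to (8) would cost a factor $e^{CT/\mu}$. We use monotonicity instead, and couple the noise on blocks whose duration is comparable to $\nu$.

**Theorem 1** *Under Assumptions 1 and 2,*

$$\mathcal W(\rho,\mu)\le\frac{C\log(2+\rho\mu)}{\rho\sqrt{\mu+1/\rho}}.$$

*Proof.* Put $\ell:=\log(2+\rho\mu)$ and use Lemma 4(ii) with $B=\lceil\rho\nu\rceil$. There are at most $C/\nu$ blocks, each of duration at most $C\nu$, and $\mathbb E\Gamma_i^2\le Cs^2\ell^2$. Let

$$v_i:=e(T_i)+D(T_i),\qquad\Delta_i:=D(T_{i+1})-D(T_i).$$

The vector $v_i$ is determined by the earlier blocks. The vector $\Delta_i$ is centered and independent of them, and $\|\Delta_i\|\le\Gamma_i$.

On block $i$, set $v(t):=e(t)+D(T_{i+1})$. This path starts at $v_i+\Delta_i$ and ends at $v_{i+1}$. By (8) and Lemma 2,

$$\|\hat x-\mathbf x-v\|+\|\hat z-A\mathbf x-Av\|\le C(\Gamma_i+\|R\|+s).$$

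Since $\dot v=\dot e$, inequality (4) yields

$$\frac d{dt}\|v\|^2\le C\|v\|^2+\frac C\nu\big(\Gamma_i^2+\|R\|^2+s^2\big).$$

Let $\Theta_i$ be the integral of the last term over the block. Lemma 4 gives $\mathbb E\Theta_i\le Cs^2\ell^2$, and for some constant $C_0$,

$$\sup_{T_i\le t\le T_{i+1}}\|v(t)\|^2\le e^{C_0\nu}\big(\|v_i+\Delta_i\|^2+\Theta_i\big).\tag{9}$$

Because $\mathbb E\langle v_i,\Delta_i\rangle=0$, iterating (9) gives $\mathbb E\|v_i\|^2\le Cs^2\ell^2/\nu$ for every $i$.

To bound the maximum, iterate (9) pathwise:

$$e^{-C_0\nu i}\|v_i\|^2\le\sum_{j<i}2e^{-C_0\nu j}\langle v_j,\Delta_j\rangle+\sum_{j<i}(\Gamma_j^2+\Theta_j).$$

The first sum is a martingale. Its second moment is at most

$$4\sum_j\mathbb E\|v_j\|^2\,\mathbb E\Gamma_j^2\le C(s^2\ell^2/\nu)^2.$$

Doob's inequality gives $\mathbb E\max_i\|v_i\|^2\le Cs^2\ell^2/\nu$. Finally, (8) and (9) imply

$$\max_k\|x^k-\mathbf x(t_k)\|^2\le C\max_i\|v_i\|^2+C\sum_i(\Gamma_i^2+\Theta_i)+C\max_k\|R(t_k)\|^2.$$

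Taking expectations completes the proof. □

**Corollary 1** *If $|g(x)-g(x')|\le C(1+\|x\|+\|x'\|)\|x-x'\|$ for all $x,x'$, then*

$$\max_{k\le N}\big|\mathbb Eg(x^k)-\mathbb Eg(\mathbf x(t_k))\big|\le C\,\mathcal W(\rho,\mu).$$

*In particular, this holds for $g=H$ and $g=H_\mu$.*

*Proof.* Use the Cauchy–Schwarz inequality and Lemma 3. □

Thus the passage from the SDE to the iterates, which is used in [9, Section 6], needs no additional smoothness of $f$ or $h_\mu$.

## 5 First-Order Approximation without Smoothing

The loss $\nu^{-1/2}$ disappears when the unbounded curvature of $h$ lies in finitely many directions.

**Definition 1** *A function $h$ is of finite type if it is a finite sum of functions of the following kinds: ridge functions $\psi(\langle v,\cdot\rangle)$ with $\psi:\mathbb R\to\mathbb R$ weakly convex, maxima of finitely many affine functions, and functions with Lipschitz gradient.*

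Every separable weakly convex regularizer is of finite type, including $\ell_1$, MCP and SCAD. So are anisotropic total variation, $\ell_\infty$ and the sorted $\ell_1$ norm.

**Lemma 5** *Let $h$ satisfy Assumption 1 and be of finite type. There are vectors $v_1,\dots,v_J$ and a constant $K_1$, independent of $\mu$, such that the matrix in (2) can always be chosen as*

$$M=\sum_{i=1}^Jc_iv_iv_i^T+E,\qquad c_i\ge0,\quad\|E\|\le K_1.$$

*Proof.* Let $\mathcal V$ be the finite set of ridge directions and of differences of slopes within the polyhedral summands. The distributional Hessian of $h$ is a bounded function plus $\sum_{v\in\mathcal V}vv^Tm_v$, with nonnegative measures $m_v$.

Replace $h$ by a mollification. At every point its Hessian is then $M_0+E_0\succeq-\varrho I$, where $\|E_0\|\le K_0$ and $M_0$ is a nonnegative combination of the matrices $vv^T$, $v\in\mathcal V$. The Hessian of the envelope is $Y(M_0+E_0)$, evaluated at the proximal point, where

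$$Y(M):=\mu^{-1}\big(I-(I+\mu M)^{-1}\big).$$

The resolvent identity gives

$$\|Y(M_0+E_0)-Y(M_0)\|=\big\|(I+\mu M_0)^{-1}E_0(I+\mu M_0+\mu E_0)^{-1}\big\|\le2K_0.$$

By Lemma 8 in Appendix A, $Y(M_0)$ is a nonnegative combination of the projections onto spans of subsets of $\mathcal V$. Let $v_1,\dots,v_J$ list orthonormal bases of these finitely many subspaces.

Integrating along the segment from $a'$ to $a$ gives the representation for the mollified function. The matrices obtained are bounded by (2), and a finitely generated cone is closed. We may therefore let the mollification radius tend to zero. □

The next estimate does not depend on the sizes of the coefficients $c_i$. Its proof uses a norm that is flat in direction $w_i$ near the hyperplane $w_i^\perp$, an idea from [6].

**Lemma 6** *Fix $w_1,\dots,w_J\in\mathbb R^n$ and $\bar\delta>0$. Let $e:[0,T]\to\mathbb R^n$ be absolutely continuous with $e(0)=0$. Suppose that, almost everywhere,*

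$$\dot e=-\sum_ic_i(t)\big(\langle w_i,e\rangle+\delta_i(t)\big)w_i+b(t),$$

*where $c_i\ge0$, $|\delta_i|\le\bar\delta$ and $\|b\|\le K_2(\|e\|+\bar\delta)$. Then $\sup_t\|e(t)\|\le C\bar\delta$, where $C$ depends only on $K_2$, $T$ and the $w_i$.*

*Proof.* After discarding zero vectors and rescaling, assume $\|w_i\|=1$. Let $\mathcal S$ consist of $\mathbb R^n$ and all intersections of the hyperplanes $w_i^\perp$. Choose $\alpha\in(0,1]$ no larger than any nonzero number $\|P_Sw_i\|$, $S\in\mathcal S$. Put $\eta:=\alpha/4$ and

$$\Phi(e):=\max_{S\in\mathcal S}\,(1+\eta^{2\dim S})\|P_Se\|^2,$$

so that $\|e\|^2\le\Phi(e)\le2\|e\|^2$.

Suppose that $\Phi(e)\ge8\bar\delta^2\eta^{-2n}$. Let $S$ attain the maximum, and write $j:=\dim S$ and $p:=P_Se$. Comparison with $\mathbb R^n$ gives $\|e-p\|\le\eta^j\|p\|$. Also $\bar\delta\le\eta^j\|p\|$. Hence

$$\big|\langle w_i,e\rangle+\delta_i-\langle w_i,p\rangle\big|\le2\eta^j\|p\|.\tag{10}$$

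If $P_Sw_i\ne0$, then $S':=S\cap w_i^\perp$ has dimension $j-1$. Comparison with $S'$ gives

$$\frac{\langle w_i,p\rangle^2}{\|P_Sw_i\|^2}=\|p\|^2-\|P_{S'}e\|^2\ge\Big(1-\frac{1+\eta^{2j}}{1+\eta^{2j-2}}\Big)\|p\|^2\ge\frac{\eta^{2j-2}}4\|p\|^2.$$

Thus $|\langle w_i,p\rangle|\ge2\eta^j\|p\|$, and (10) shows that

$$\big(\langle w_i,e\rangle+\delta_i\big)\langle w_i,p\rangle\ge0.$$

This product is zero if $P_Sw_i=0$. Consequently $\langle p,\dot e\rangle\le\|e\|\|b\|$ for every maximizing $S$.

It follows that $\frac d{dt}\Phi(e)\le8K_2\Phi(e)$ for almost every $t$ at which $\Phi(e)\ge8\bar\delta^2\eta^{-2n}$. Gronwall's lemma gives $\Phi(e)\le8\bar\delta^2\eta^{-2n}e^{8K_2T}$. □

**Theorem 2** *Suppose that Assumptions 1 and 2 hold and $h$ is of finite type. Then*

$$\sup_{0\le\mu\le1/(2\varrho)}\mathcal W(\rho,\mu)\le\frac{C\log\rho}\rho.$$

*Proof.* Use Lemma 4 with a single block. Then $\Gamma:=s+\sup_t\|D(t)+R(t)\|$ satisfies $\mathbb E\Gamma^2\le Cs^2\log^2\rho$. By (8) and Lemma 2, $\hat z-A\mathbf x=Ae+\delta$ with $\|\delta\|\le C\Gamma$.

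Lemma 5 now puts (8) in the form required by Lemma 6, with $w_i=A^Tv_i$, $\delta_i=\langle v_i,\delta\rangle$ and $\bar\delta=C\Gamma$. Hence $\sup_t\|e(t)\|\le C\Gamma$ on every path, and so $\sup_t\|\hat x-\mathbf x\|\le C\Gamma$. □

**Remark 2** *(i) The logarithm cannot be removed, by a classical argument [2]. Take $n=1$, $f=h=0$, $u^0=0$ and noise $\pm1$. Split the steps into windows of length $l=\lfloor\frac14\log N\rfloor$. For large $N$, the sum of the $\gamma_j$ over a window exceeds $2l$ with probability at least $e^{-3l}$. Some window therefore has this property with probability tending to one. The corresponding sum of signs is at most $l$, so $\mathcal W\ge cs\log N$.*

*(ii) The diffusion term is essential here, whereas for smooth problems the gradient flow already has weak order one. Take $n=1$, $f=0$, $h(x)=x_+$, $A=\sigma=1$ and $\mu=x^0=0$. The flow stays at zero. We have $\mathbf x=\sqrt sW-\Lambda$ with $\Lambda\ge0$ nondecreasing, and Itô's formula gives $2\,\mathbb E\int_0^T\mathbf x_+\,dt\le sT$. Averaging $\Lambda(t_N)\ge\sqrt sW(t)_+-\mathbf x(t)_+$ over $t\le t_N$ yields $\mathbb E\mathbf x(t_N)\le-c\sqrt s$ for large $\rho$. By Theorem 2, the same holds for $\mathbb Ex^N$.*

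*(iii) Lemma 2 and its proof remain valid for any dual step in $(0,\rho]$. Thus Theorems 1 and 2 also cover the classical update $u^{k+1}=u^k+\rho(Ax^{k+1}-z^{k+1})$.*

## 6 Lower Bounds

In this section $n=m\ge2$ and $A=I$, so that $\lambda>2$. We take $x^0=u^0=0$, convex $f$ and $h$, and noise that does not depend on the state. The short dual step in (5c) then has a simple effect: it adds $1/\rho$ to the smoothing parameter.

**Lemma 7** *Let $w^0=0$ and $w^{k+1}=w^k-s(\nabla H_\nu(w^k)+\xi^k)$. If $sL_f\le1$, then $\max_{k\le N}\|x^k-w^k\|\le Cs$, where $C$ depends only on $L_f,L_h,\lambda,T$.*

*Proof.* For $k\ge1$ put $\tilde w^k:=x^k+u^{k-1}/\rho$. By Lemma 2, $\tilde w^k-x^k$ and $u^k-u^{k-1}$ are $O(s)$. Hence (5a) and (7) give

$$\tilde w^{k+1}=\tilde w^k-s\big(\nabla H_\nu(\tilde w^k)+\xi^k\big)+O(s^2).$$

The map $I-s\nabla H_\nu$ is nonexpansive, since $H_\nu$ is convex and $s(L_f+1/\nu)\le2$. As $\tilde w^1-w^1=O(s)$, summing the errors proves the claim. □

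### 6.1 Worst-Case Regularizers

Let the $\zeta_k$ be i.i.d., equal to $-2$ with probability $1/5$ and to $1/2$ otherwise. Their first three moments are $0$, $1$ and $-3/2$. Denote by $x_\pm^k$ the iterates of SPLA in $\mathbb R^2$ with $f=0$ and $\xi^k=\pm(\zeta_k,0)$. These two oracles have the same covariance, and hence the same SDE.

**Theorem 3** *There are $c,\nu_0>0$, depending only on $\lambda$ and $T$, with the following property. Whenever $\nu\le\nu_0$, there are a convex $7$-Lipschitz regularizer $h$, bounded below, and a $1$-Lipschitz function $g$ such that*

$$\mathbb Eg(x_+^N)=-\mathbb Eg(x_-^N)\ge\frac c{\rho\sqrt\nu},\qquad\mathbb Eg(\mathbf x(t_N))=0.$$

*Consequently, every probability law is at $W_1$ distance at least $c/(\rho\sqrt\nu)$ from the law of $x_+^N$ or from that of $x_-^N$. If $\nu\le c\rho^{-1/3}$, one may take $g(x)=x_2$.*

*Proof.* We construct a regularizer that converts the skewness of a fast coordinate into a drift of a slow one. The constants $M$, $\eta$, $\epsilon_0\le1/2$ and $\nu_0\le\epsilon_0$ will be fixed in this order. Put

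$$\beta:=\nu/\epsilon_0\le1,\qquad\epsilon:=s/\beta\le\epsilon_0,\qquad Y:=\frac{x_1}{\sqrt{s\beta}},\qquad Z:=\frac{x_2}{\sqrt s}.$$

*Step 1: the regularizer.* Fix a smooth odd function $\varphi_1$, supported in $[-2,2]$ and equal to $Y^3/6$ on $[-1,1]$. Let $\varphi(Y):=M^3\varphi_1(Y/M)$. Then $\varphi'''=1$ on $[-M,M]$, and $\sup|\varphi'''|$ does not depend on $M$. By Chebyshev's inequality, we can fix $M$ so that

$$\mathbb E\varphi'''(V)\ge\tfrac12\qquad\text{whenever }\mathbb EV^2\le4.\tag{11}$$

Let $\Xi_t$ be the flow of the vector field $\eta\varphi'$ on $\mathbb R$. Define

$$\psi:=\tfrac12\varphi''-Y\varphi'+\beta\varphi,\qquad S_0(Y,Z):=\int_0^Z\psi(\Xi_{-t}(Y))\,dt.$$

Then $\partial_ZS_0+\eta\varphi'\partial_YS_0=\psi$. Since $\psi$ is odd and $\Xi_t(-Y)=-\Xi_{-t}(Y)$, we also have $S_0(-Y,-Z)=S_0(Y,Z)$.

Multiply $S_0$ by an even smooth cutoff in $Z$, equal to one near $[-1,1]$ and supported in $[-2,2]$. Call the result $S$. It is supported in $[-2M,2M]\times[-2,2]$, and its $C^2$ norm is bounded uniformly in $\eta,\beta\in[0,1]$. Fix $\eta\in(0,1]$ so that $\eta\|\nabla S\|$, $\eta\|\nabla^2S\|$ and $\eta|\varphi'|$ are at most $1/2$. Put

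$$\Psi:=\tfrac12(Y^2+Z^2)+\eta S,\qquad U:=Z+\eta\beta\varphi(Y).$$

By construction,

$$\partial_Z\Psi+\eta\varphi'\,\partial_Y\Psi-\tfrac\eta2\varphi''=U\qquad\text{for }|Z|\le1.\tag{12}$$

Let $\chi$ be the Huber function that equals $a^2/2$ for $|a|\le4$ and is affine on either side. Set

$$G(x):=\beta\chi(x_1/\beta)+\chi(x_2)+\eta sS(Y,Z).$$

Then $G=s\Psi$ on the rectangle $|Y|\le4/\sqrt\epsilon$, $|Z|\le4/\sqrt s$. For small $\epsilon_0$, the interior of this rectangle contains the support of $S$. Hence $G$ is even, bounded below and $7$-Lipschitz, and almost everywhere

$$0\preceq\nabla^2G\preceq2\beta^{-1}I\preceq\nu^{-1}I.$$

By Subsection 2.1, $G=h_\nu$ for an even, convex, $7$-Lipschitz function $h\ge G$.

*Step 2: the drift.* As long as it remains in the rectangle, the chain $w^k$ of Lemma 7 for the oracle $+$ reads

$$Y_{k+1}=Y_k-\epsilon\,\partial_Y\Psi-\sqrt\epsilon\,\zeta_k,\qquad Z_{k+1}=Z_k-s\,\partial_Z\Psi.$$

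Induction gives $|Z_k|\le1$ and $|Y_k|\le1+2/\sqrt\epsilon$, so it never leaves. Moreover, $Y_k$ is within distance one of $-\sqrt\epsilon\sum_{j<k}(1-\epsilon)^{k-1-j}\zeta_j$, whose variance is at most one. Thus $\mathbb EY_k^2\le4$.

Since $|Y_{k+1}-Y_k|\le6\sqrt\epsilon$, Taylor's formula gives

$$\mathbb E[\varphi(Y_{k+1})-\varphi(Y_k)\mid w^k]=-\epsilon\varphi'\partial_Y\Psi+\frac\epsilon2\varphi''+\frac{\epsilon^{3/2}}4\varphi'''+O\big(\epsilon^2(1+Y_k^2)\big).$$

Write $U_k:=U(Y_k,Z_k)$. Using $\beta\epsilon=s$, (12) and (11), we obtain, for small $\epsilon_0$,

$$\mathbb EU_{k+1}=(1-s)\mathbb EU_k+\eta s\sqrt\epsilon\Big(\tfrac14\mathbb E\varphi'''(Y_k)+O(\sqrt\epsilon)\Big)\ge(1-s)\mathbb EU_k+\frac{\eta s\sqrt\epsilon}{16}.$$

Since $U_0=0$, it follows that $\mathbb EU_N\ge c\sqrt\epsilon$.

*Step 3: the test function.* The function $g:=\sqrt s\,U/2$ is odd. It is $1$-Lipschitz in $x$, because $2\nabla g=(\eta\sqrt\beta\varphi',1)$. Lemma 7 gives

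$$\mathbb Eg(x_+^N)\ge\frac{cs}{\sqrt\nu}-Cs,$$

which is the required bound when $\nu_0$ is small. Since $h$ is even, $x_-^k=-x_+^k$ and the law of $\mathbf x(t_N)$ is symmetric. This proves the two equalities.

Finally, $|2g(x)-x_2|\le C\nu\sqrt s$. This is a small fraction of $s/\sqrt\nu$ when $\nu\le c\rho^{-1/3}$ with $c$ small. □

**Corollary 2** *Let $\rho\to\infty$ and $\mu=\mu(\rho)$. In the setting of Theorem 3, the supremum of $\sqrt\rho\,\mathcal W(\rho,\mu)$ over convex $7$-Lipschitz regularizers tends to zero if and only if $\rho\mu\to\infty$.*

*Proof.* By Theorem 1, the supremum is at most $C\log(2+\rho\mu)/\sqrt{1+\rho\mu}$. By Theorem 3, it is at least $c/\sqrt{1+\rho\mu}$ whenever $\nu\le\nu_0$. □

### 6.2 Fixed Regularizers and Gaussian Noise

The regularizer in Theorem 3 depends on $\rho$ and $\mu$. We now fix the problem, and take $\mu=0$ and $\xi^k\sim\mathcal N(0,\varsigma^2I)$ with $0<\varsigma\le1$. Thus $\nu=\lambda s$. Put

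$$\kappa:=\varsigma^2s,\qquad\mathbb S[X]:=s\sum_{k<N}\mathbb EX_k.$$

In the next two proofs, $c$ and $C$ depend only on $n$ and $T$. The constants in $O(\cdot)$, and the meaning of "large $\rho$", may also depend on $\lambda$ and $\varsigma$.

**Theorem 4** *Let $n=2$, $f=0$, $\chi(a):=\int_0^a\min\{b_+,1\}\,db$, and*

$$h(x):=\max_{|a|\le1}\big\{ax_1+(1-a^2)\chi(x_2)\big\}.$$

*This function is convex, nonnegative, Lipschitz and semialgebraic. For every sufficiently small fixed $\varsigma>0$,*

$$\liminf_{\rho\to\infty}\sqrt\rho\,\big(\mathbb E\mathbf x_2(t_N)-\mathbb Ex_2^N\big)>0.$$

*Proof.* Every subgradient of $h$ at $x$ has the form $(a,(1-a^2)\chi'(x_2))$ with $|a|\le1$. If $x_2>0$, then $a$ is the projection of $x_1/(2\chi(x_2))$ onto $[-1,1]$. We compare both second coordinates with the solution of

$$dv=-\chi'(v)\,dt+\sqrt\kappa\,dW_2,\qquad v(0)=0.$$

*Step 1: the algorithm.* Let $w^k$ be as in Lemma 7, and let $a_k$ be the first coordinate of $\nabla h_\nu(w^k)$. Nonexpansiveness gives $\mathbb E\|w^k\|^2\le2\kappa T$. The descent lemma gives

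$$\mathbb Eh_\nu(w^{k+1})\le\mathbb Eh_\nu(w^k)-\frac s2\mathbb Ea_k^2+\frac{s\varsigma^2}\lambda.$$

As $h_\nu\ge h_\nu(0)=0$, we get $\mathbb S[a^2]\le T\varsigma^2$.

The sequence $w_2^k$ is the Euler scheme for $v$, with an additional drift bounded by $|a_k|\|w^k\|+O(s)$. The function $\chi'$ is $1$-Lipschitz, and $v$ moves by $O(s)$ in $L^1$ during a step. Gronwall's lemma, the Cauchy–Schwarz inequality and Lemma 7 therefore give

$$|\mathbb Ex_2^N-\mathbb Ev(t_N)|\le C\varsigma\sqrt\kappa+O(s).\tag{13}$$

*Step 2: the SDE.* Let $a(t)$ be the first coordinate of the subgradient in (6). Since $\chi'$ is nondecreasing and $1$-Lipschitz,

$$\mathbf x_2(t_N)-v(t_N)\ge e^{-T}\int_0^{t_N}a^2\chi'(\mathbf x_2)\,dt.\tag{14}$$

Put $Y:=\mathbf x_1/\kappa$ and $Z:=\mathbf x_2/\sqrt\kappa$. Fix a nonzero smooth function $\vartheta$ with values in $[0,1]$ and support in $(1,2)$. Itô's formula for $-\kappa\vartheta(Z)\cos Y$ gives

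$$\mathbb E\int_0^{t_N}\vartheta(Z)\big(\tfrac12\cos Y-a\sin Y\big)\,dt=O(\kappa).$$

Where $\vartheta(Z)\ne0$, the number $a$ is the projection of $Y/Z^2$ onto $[-1,1]$. There $\min\{|Y|,4\}\le4|a|$, so $\frac12\cos Y-a\sin Y\ge\frac12-8a^2$. Hence

$$16\,\mathbb E\int_0^{t_N}\vartheta(Z)a^2\,dt\ge\mathbb E\int_0^{t_N}\vartheta(Z)\,dt-O(\kappa).$$

Until it reaches $2$, the process $Z$ is a standard Brownian motion plus a drift bounded by $2$. By Girsanov's theorem, the last expectation is at least $c$.

Since $\chi'(\mathbf x_2)\ge\sqrt\kappa\,\vartheta(Z)$, inequality (14) gives $\mathbb E\mathbf x_2(t_N)-\mathbb Ev(t_N)\ge c\sqrt\kappa$ for large $\rho$. Comparison with (13) proves the theorem for small $\varsigma$. □

First order also fails for a standard regularizer, the group lasso with overlapping groups [11]. The exponent comes from repeated square roots, as in Sturm's error bounds for linear matrix inequalities [19].

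**Theorem 5** *Let $n\ge2$, $\mathbf 1:=(1,\dots,1)$, and*

$$f(x):=\tfrac12\|x-\mathbf 1\|^2,\qquad h(x):=\sum_{i=1}^{n-1}\sqrt{x_i^2+x_{i+1}^2}+|x_n|.$$

*For every sufficiently small fixed $\varsigma>0$,*

$$\liminf_{\rho\to\infty}\rho^{1/2+2^{-n}}\,W_2\big(x^N,\mathbf x(t_N)\big)>0.$$

*Proof.* Put $x_{n+1}:=0$, $r_i:=(x_i^2+x_{i+1}^2)^{1/2}$, $F_i:=r_i-x_i\ge0$ and $F:=\sum_{i=1}^nF_i$. Up to a constant, $H=\frac12\|\cdot\|^2+F$. Every $g\in\partial F(x)$ has the form

$$g_i=-a_i+b_{i-1},\qquad b_0=0,\qquad(1-a_i)^2+b_i^2\le1,\qquad(x_i,x_{i+1})=r_i(1-a_i,b_i).$$

In particular, $0\le a_i\le2$, $b_i^2\le2a_i$ and $F_i=a_ir_i$. If $r_i>0$, then $b_i^2=a_i(2-a_i)$.

Let $Q(x,x'):=\sum_i2^{-i}x_ix_i'$ and $Q(x):=Q(x,x)$. The relations above give

$$\langle x,g\rangle=F(x),\qquad2Q(x,g)=\sum_i2^{-i}(-2a_ix_i+b_ix_{i+1})=\sum_i2^{-i}a_iF_i.\tag{15}$$

We compare the expectations of $Q$ under the two processes with

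$$Q_*:=\tfrac12\kappa Q(\mathbf 1)(1-e^{-2t_N}).$$

*Step 1: the SDE.* Itô's formula and (15) give $\mathbb E\|\mathbf x(t)\|^2\le n\kappa t$ and

$$\mathbb EQ(\mathbf x(t_N))\ge Q_*-\sum_i\mathbb E\int_0^Ta_iF_i\,dt.$$

Let $I_i:=\mathbb E\int_0^Ta_i\,dt$ and $I_0:=0$. The drift of $\mathbf x_i$ is $-\mathbf x_i+a_i-b_{i-1}$. Taking expectations gives $I_i\le C\sqrt\kappa+\sqrt{2TI_{i-1}}$, and hence $I_i\le C\kappa^{2^{-i}}$.

For $i<n$, Lemma 9 in Appendix A yields

$$\mathbb E\int_0^Ta_iF_i\,dt\le C\kappa\log(1/\kappa)\,I_i+C\kappa^2\le C\kappa^{1+2^{-n}}.$$

For $i=n$ we have $a_nF_n=4(\mathbf x_n)_-$. On $\{\mathbf x_n<0\}$, we have $a_n=2$ and the drift of $\mathbf x_n$ is at least $2$. Itô's formula for $(\mathbf x_n)_-^2$ thus gives $\mathbb E\int_0^Ta_nF_n\,dt\le\kappa I_n/2$. Altogether,

$$\mathbb EQ(\mathbf x(t_N))\ge Q_*-C\kappa^{1+2^{-n}}.\tag{16}$$

*Step 2: the algorithm.* We have $\nabla H_\nu(w)=w+\nabla F_\nu(w-\nu\mathbf 1)$. Translate the chain of Lemma 7 by $-\nu\mathbf 1$ and use nonexpansiveness again. This shows that $x^k$ is within $O(s)$ of the chain

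$$w^{k+1}=(1-s)w^k-sg^k-s\xi^k,\qquad w^0=0,$$

where $g^k:=\nabla F_\nu(w^k)\in\partial F(p^k)$ and $p^k:=w^k-\nu g^k$. For $s\le1/4$ we have $2(1-s)\nu-s\ge\nu$. Expanding $\|w^{k+1}\|^2$ and $Q(w^{k+1})$, and applying (15) at $p^k$, gives

$$\mathbb E\|w^k\|^2\le n\kappa T,\qquad\mathbb S[F(p)]\le n\kappa T,\tag{17}$$

$$\mathbb EQ(w^{k+1})\le(1-s)^2\mathbb EQ(w^k)+s\kappa Q(\mathbf 1)-s\,\mathbb E\big[Q(p^k,g^k)+\nu Q(g^k)\big].$$

Write $y_k:=w_n^k$ and $\theta_k:=(g_n^k)_-$. There are three cases. If $p_n>0$, then $g_n>0$. If $p_n<0$, then $g_n\le-2$. If $p_n=0$, then $y=\nu g_n$. Also $-3\le g_n\le1$ always. It follows that

$$y_-=(p_n)_-+\nu\theta,\qquad\theta\ge\min\{y_-/\nu,2\}.\tag{18}$$

By (15) and (18),

$$Q(p,g)+\nu Q(g)\ge2^{-n}\big(2(p_n)_-+\nu\theta^2\big)\ge2^{-n-1}y_-\theta.$$

With $\mathcal D:=\mathbb S[y_-\theta]$, we conclude that

$$\mathbb EQ(w^N)\le Q_*-c\mathcal D+O(s^2).\tag{19}$$

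*Step 3: a lower bound on $\mathbb S[\theta]$.* At the point $p$ we have $p_{i+1}^2\le2F_i(F_i+|p_i|)$, and $\|p\|\le\|w\|$. By (17), the Cauchy–Schwarz inequality and induction, $\mathbb S[|p_i|]\le C\kappa^{1-2^{-i}}$.

Since $|y-p_n|\le3\nu$, Markov's inequality provides $L=C\kappa^{1-2^{-n}}$ such that $\mathbb S[1_{\{|y|\le L\}}]\ge T/2$ for large $\rho$.

Given $w^k$, the variable $y_{k+1}$ is Gaussian with mean $m_k:=(1-s)y_k-sg_n^k$ and variance $\kappa s$. Consider the convex function

$$\psi(y):=\tfrac12\big(\sqrt{y^2+L^2}-y\big).$$

It satisfies $-1\le\psi'\le0$, and $\psi''\ge c/L$ on $[-3L,3L]$. Since $s=o(L)$,

$$\mathbb E[\psi(y_{k+1})\mid w^k]\ge\psi(y_k)-s\big((y_k)_-+\theta_k\big)+\frac{c\kappa s}L1_{\{|y_k|\le L\}}.$$

Summing and using (17), we obtain, for large $\rho$,

$$\mathbb S[\theta]\ge c\kappa/L-C\sqrt\kappa\ge c\kappa^{2^{-n}}.\tag{20}$$

*Step 4: a lower bound on $\mathcal D$.* Put $V_k:=-y_k/s$. By (18),

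$$V_{k+1}\le\max\{V_k-2,\,2\lambda+1\}+\xi_n^k.$$

Hence $\mathbb Ee^{V_{k+1}}\le e^{-3/2}\mathbb Ee^{V_k}+e^{2\lambda+3/2}$, and so $\mathbb E(y_k)_-^2=O(s^2)$ uniformly in $k$.

If $y_k<0$, then $m_k\le0$ by (18). For such a mean, adding the Gaussian noise increases the expectation of $y_-^2$ by at least $\kappa s/2$. Convexity of $y_-^2$ therefore gives

$$\mathbb E[(y_{k+1})_-^2\mid w^k]\ge(y_k)_-^2-2s(y_k)_-\big((y_k)_-+\theta_k\big)+\frac{\kappa s}2\,1_{\{y_k<0\}}.$$

Summing yields $\kappa\,\mathbb S[1_{\{y<0\}}]\le4\mathcal D+O(s^2)$. By (18), $\theta$ vanishes on $\{y\ge0\}$, and $\nu\,\mathbb S[\theta^2]\le\mathcal D$. The Cauchy–Schwarz inequality now gives

$$\kappa\nu\,\mathbb S[\theta]^2\le\mathcal D\big(4\mathcal D+O(s^2)\big).$$

Since $\sqrt{\kappa\nu}\ge\kappa/\varsigma$, it follows from (20) that

$$\mathcal D\ge c\,\varsigma^{-1}\kappa^{1+2^{-n}}-O(s^2).$$

*Step 5: conclusion.* For small fixed $\varsigma$ and large $\rho$, inequalities (16) and (19) imply

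$$\mathbb EQ(\mathbf x(t_N))-\mathbb EQ(w^N)\ge\kappa^{1+2^{-n}}.$$

Both expectations are at most $C\kappa$, and $\sqrt Q$ is a norm bounded by $\|\cdot\|$. Therefore

$$W_2\big(w^N,\mathbf x(t_N)\big)\ge\sqrt{\mathbb EQ(\mathbf x(t_N))}-\sqrt{\mathbb EQ(w^N)}\ge c\kappa^{1/2+2^{-n}}.$$

The difference $x^N-w^N=O(s)$ is of smaller order because $n\ge2$. □

## 7 Conclusion

The SDE model of SPLA resolves the fluctuations of the algorithm, uniformly over Lipschitz weakly convex regularizers, exactly when $\rho\mu\to\infty$. Regularizers of finite type need no smoothing and attain the optimal pathwise rate $\log\rho/\rho$. Beyond this class, first order already fails for $\|x\|+|x_2|$ in the plane.

All these results concern finite time horizons, and the constants depend on the dimensions. Two gaps remain. We do not know whether the factor $\log(2+\rho\mu)$ between Theorems 1 and 3 can be removed for fixed-time marginals. For the overlapping group lasso, we have shown only that the order lies between $1/2$ and $1/2+2^{-n}$.

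## A Some Technical Results

The first lemma is the expected projection formula for determinantal sampling; see, e.g., [4].

**Lemma 8** *For any matrix $V$, the matrix $I-(I+VV^T)^{-1}$ is a convex combination of the orthogonal projections onto spans of subsets of its columns.*

*Proof.* For a set $J$ of columns, let $d_J$ be their Gram determinant, with $d_\emptyset=1$, and let $P_J$ project onto their span. Then $\det(I+VV^T)=\sum_Jd_J$. Apply this identity after appending a column $a$, and use the matrix determinant lemma:

$$\Big(\sum_Jd_J\Big)\big(1+a^T(I+VV^T)^{-1}a\big)=\sum_Jd_J\big(1+\|a-P_Ja\|^2\big).$$

Since $a$ is arbitrary, the claim follows with weights proportional to $d_J$. □

**Lemma 9** *In the setting of Theorem 5, for small $\kappa$,*

$$\mathbb E\int_0^TF(\mathbf x)\,1_{\{F(\mathbf x)>(n+1)\kappa\log(1/\kappa)\}}\,dt\le C\kappa^2.$$

*Proof.* Since $F$ is positively homogeneous, $V(t):=\mathbf x(\kappa t)/\kappa$ solves

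$$dV=-(\kappa V+\nabla F(V))\,dt+d\tilde W$$

for a standard Brownian motion $\tilde W$. This diffusion has the unnormalized invariant density $\pi(v):=e^{-2F(v)-\kappa\|v\|^2}$.

On $[0,1]$, the process $e^{\kappa t}V(t)$ has bounded drift and diffusion matrix $e^{\kappa t}I$. By Aronson's Gaussian upper bound [1], the density of $V(1)$ is at most $Ce^{-c\|v\|^2}$. This is at most $C\pi(v)$ for small $\kappa$. By invariance, the density of $V(t)$ is at most $C\pi$ for all $t\ge1$.

With $M:=(n+1)\log(1/\kappa)$, we obtain for $t\ge1$ that

$$\mathbb E\big[F(V(t))1_{\{F(V(t))>M\}}\big]\le Ce^{-M}\int e^{-\kappa\|v\|^2}dv\le C\kappa.$$

After rescaling, this bounds the integral over $[\kappa,T]$. On $[0,\kappa]$, use $\mathbb EF(\mathbf x(t))\le C\sqrt{\kappa t}\le C\kappa$. □
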